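# Sharp Funnel Decay Conditions for Convergence of Edge-wise Funnel Coupling in Distributed Consensus Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Edge-wise funnel coupling is known to minimize a strictly convex sum of local costs with globally Lipschitz gradients over an undirected connected graph. For the same network, we replace strict convexity by the weakest possible hypothesis on the sum, namely that its centralized gradient flow converges. The agents converge to a common critical point for all such costs if, and only if, the funnel closes faster than every exponential. For such a funnel, each network solution approaches a single centralized trajectory faster than every exponential. For convex sums with a minimizer, the exact condition is that the funnel has finite area. Among nonincreasing funnels, the same condition is exact for coercive Kurdyka–Łojasiewicz sums. For twice continuously differentiable costs, almost every solution avoids strict saddles. Finally, for coercive sums and nonincreasing funnels of finite area, a local safeguard extends the convergence results to locally Lipschitz gradients. Distributed principal component analysis serves as an illustration.**

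## I. Introduction

In consensus optimization, a network of agents $i\in\mathcal N:=\{1,\dots,N\}$ seeks a minimizer of

$$f=\sum_{i=1}^N f_i:\mathbb R^n\to\mathbb R, \tag{1}$$

where only agent $i$ knows $f_i$. Lee, Berger, Trenn, and Shim [1] couple the local gradient flows by a barrier that keeps neighboring states within a prescribed shrinking distance $\psi(t)$. Their network has no auxiliary states and no gain to be tuned to the graph or the costs. They prove exact convergence when $f$ is strictly convex with a minimizer and the local gradients are globally Lipschitz.

The sequel [2] treats general heterogeneous agents. It describes their limiting behavior when the averaged, or *blended*, dynamics [3] are input-to-state stable with respect to a set, or incrementally so. The first hypothesis gives convergence to a set only, and the second excludes gradient flows with two equilibria.

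Other algorithms have other restrictions. Proportional-integral coupling handles strongly convex sums if the gain is large enough [4]. The parameter-free method of [5] allows locally Lipschitz gradients but assumes convex local costs. For nonconvex coercive local costs, the distributed gradient flow of [6] approaches the critical set, and it avoids nondegenerate saddles under an eigenvector continuity condition. Gradient tracking has point convergence and second-order guarantees under a Kurdyka–Łojasiewicz (KL) inequality and a problem-dependent step size restriction [7].

This paper answers three questions about the network of [1].

1) *For which sums does it converge, and for which funnels?* With globally Lipschitz gradients, the largest possible class consists of the sums whose gradient flow converges. A funnel works for this class exactly when it decays super-exponentially. We also find the exact conditions for convex sums with a minimizer and, among nonincreasing funnels, for coercive KL sums (Theorem 4).

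2) *What happens from almost every initial state?* For $C^2$ costs, strict saddles are avoided. With super-exponential funnels and locally Lipschitz Hessians, bounded solutions inherit the almost-everywhere limiting behavior of the centralized flow (Theorem 5).

3) *Is global Lipschitz continuity needed?* Without it, solutions can escape in finite time. For coercive sums and nonincreasing funnels of finite area, a local safeguard removes the assumption (Theorem 7).

Several ideas are borrowed. Shadowing of rapidly vanishing perturbations is classical, see Benaïm and Hirsch [8]. The convex case uses Opial's argument [9]. The KL case uses a corrected energy as in Huang and Takáč [10], together with a dyadic estimate that reaches the exact threshold. Saddle avoidance uses the standard invariant cone method; see [11] for a nonautonomous result in discrete time. Smooth gradient flows with bounded nonconvergent trajectories appear in [12]. In contrast, every centralized trajectory converges in our main counterexample, and only the network fails. The safeguard is inspired by expanding truncations [13].

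Section II fixes the setting, Section III contains the results, and Section IV gives an example. Section V concludes, and the Appendix holds the counterexamples and the remaining proofs.

*Notation:* The gradient and Hessian are $\partial f$ and $\partial^2f$, the Euclidean norm is $\|\cdot\|$, and $s_+:=\max\{s,0\}$. A function is coercive if it tends to $\infty$ as $\|y\|\to\infty$. For $x=\mathrm{col}(x_1,\dots,x_N)$ we write $\bar x:=\frac1N\sum_ix_i$ and $Qx:=x-1_N\otimes\bar x$. "Null" and "almost every" refer to Lebesgue measure. The letters $c,C$ denote positive constants independent of time, unless specified otherwise.

## II. Problem Setting and Preliminaries

**Assumption 1:** The $N\ge2$ agents communicate over a connected undirected graph. //

**Assumption 2:** Each $f_i$ is continuously differentiable, and $\partial f_i$ is globally Lipschitz. We let $L>0$ be a common Lipschitz constant. //

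A *funnel* is a $C^1$ function $\psi:\mathbb R_{\ge0}\to\mathbb R_{>0}$ with bounded derivative and $\psi(t)\to0$. With $\mu(s):=s/(1-|s|)$ acting componentwise, and $\mathcal N_i$ the neighbors of agent $i$, the network of [1] is

$$\dot x_i=-\partial f_i(x_i)+\sum_{j\in\mathcal N_i}\mu\Big(\frac{x_j-x_i}{\psi(t)}\Big). \tag{2}$$

Let $B$ be the Kronecker product of an oriented incidence matrix with $I_n$, and let $g(x):=\mathrm{col}(\partial f_1(x_1),\dots,\partial f_N(x_N))$. Then (2) reads

$$\dot x=-g(x)-Bu,\qquad u=\mu(\eta),\qquad \eta=B^\top x/\psi .$$

A *solution* is a maximal solution in the domain $\|\eta\|_\infty<1$, starting at $t=0$. We say that it *converges* if it is global, all $x_i(t)$ tend to the same critical point of $f$, and

$$\sup_{t\ge0}\|\eta(t)\|_\infty<1. \tag{3}$$

Condition (3) says that the coupling terms and the normalized gains $1/(1-|\eta_e|)$ are bounded.

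Put $F:=f/N$. The centralized reference is the gradient flow

$$\dot\xi=-\partial F(\xi). \tag{4}$$

A funnel is *rapid* if $\int_0^\infty e^{\lambda t}\psi(t)\,dt<\infty$ for every $\lambda>0$. An example is $\psi(t)=\psi_0e^{-t^2}$.

**Remark 1:** Since $\psi(t)^2\le2\sup|\dot\psi|\int_t^\infty\psi$, a funnel is rapid exactly when $e^{\lambda t}\psi(t)\to0$ for every $\lambda$. The envelope $\Psi(t):=\sup_{s\ge t}\psi(s)$ then has the same decay property. //

The result to be improved is the following.

**Proposition 2 ([1, Theorem 4]):** Under Assumptions 1 and 2, if $f$ is strictly convex and has a minimizer, then every solution of (2) converges, for every funnel. //

We call $f$ a *KL function* if for each critical point $a$ there are $r>0$ and a continuous concave $\varphi:[0,r)\to\mathbb R_{\ge0}$, of class $C^1$ on $(0,r)$, with $\varphi(0)=0$, $\varphi'>0$, and

$$\varphi'(f(y)-f(a))\,\|\partial f(y)\|\ge1$$

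for all $y$ near $a$ with $0<f(y)-f(a)<r$. Real-analytic functions and semialgebraic $C^1$ functions have this property by the Łojasiewicz inequality, see [14].

We consider four classes of sums $f$.

- $\mathcal C_{\rm fin}$: $f$ is coercive, has finitely many critical points, and $\liminf_{\|y\|\to\infty}\|\partial f(y)\|>0$.
- $\mathcal C_{\rm cvx}$: $f$ is convex and has a minimizer.
- $\mathcal C_{\rm KL}$: $f$ is a coercive KL function.
- $\mathcal C_{\rm flow}$: every solution of (4) has a limit in $\mathbb R^n$.

A funnel *works for* a class if every solution of (2) converges, for all dimensions, graphs, and local costs that satisfy Assumptions 1 and 2 and whose sum is in the class.

## III. Convergence under Edge-wise Funnel Coupling

Inside the funnel, connectedness gives

$$\|x_i-\bar x\|\le c_0\psi,\qquad c_0:=(N-1)\sqrt n. \tag{5}$$

The coupling terms sum to zero, so

$$\dot{\bar x}=-\partial F(\bar x)+p,\qquad p:=-\frac1N\sum_i\big[\partial f_i(x_i)-\partial f_i(\bar x)\big],\qquad \|p\|\le Lc_0\psi. \tag{6}$$

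The next fact follows from [2, Theorems 1 and 2]. Appendix A gives a short proof whose ingredients are needed again later.

**Proposition 3:** Under Assumptions 1 and 2, every solution of (2) is global, and every bounded solution satisfies (3). //

We can now state the main result.

**Theorem 4:** Let $\psi$ be a funnel.

(a) $\psi$ works for $\mathcal C_{\rm fin}$.

(b) $\psi$ works for $\mathcal C_{\rm cvx}$ if, and only if, $\int_0^\infty\psi<\infty$.

(c) If $\psi$ is nonincreasing, it works for $\mathcal C_{\rm KL}$ if, and only if, $\int_0^\infty\psi<\infty$.

(d) $\psi$ works for $\mathcal C_{\rm flow}$ if, and only if, it is rapid.

Moreover, let $\psi$ be rapid and let Assumptions 1 and 2 hold, with no further condition on $f$. Then for each solution of (2) there is exactly one solution $\xi$ of (4), called its *phase*, with

$$\|\bar x(t)-\xi(t)\|\le\rho(t):=Lc_0\int_t^\infty e^{L(s-t)}\psi(s)\,ds,\qquad t\ge0. \tag{7}$$

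The map $\Pi:x(0)\mapsto\xi(0)$ is continuous. //

*Proof:* Necessity in (b)–(d) is proved in Appendix B. For sufficiency, by (5) and Proposition 3, it is enough to show that $\bar x$ tends to a critical point. From (6),

$$\frac d{dt}F(\bar x)\le-\frac12\|\partial F(\bar x)\|^2+\frac12\|p\|^2. \tag{8}$$

Suppose that $\bar x$ is bounded and $F(\bar x)$ converges. Then (8) gives $\int_t^{t+1}\|\partial F(\bar x)\|^2\to0$, and uniform continuity of $\partial F(\bar x(\cdot))$ yields $\partial F(\bar x(t))\to0$. In this situation the limit set of $\bar x$ is a compact connected set of critical points.

*(a)* For a sufficiently large level $\ell$, $\|\partial F\|$ is bounded away from zero on $\{F\ge\ell\}$. Since $p\to0$, (8) shows that $F(\bar x)$ is bounded above. Hence $\bar x$ is bounded.

For any regular value $\ell$, $\|\partial F\|$ is bounded away from zero on the compact set $\{F=\ell\}$. So after some time $F(\bar x)$ can cross $\ell$ only downward. Regular values are dense, and therefore $F(\bar x)$ converges. The limit set is a connected subset of a finite set, hence a point.

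*(b)* For any minimizer $a$, convexity gives

$$\frac12\frac d{dt}\|\bar x-a\|^2\le-\big(F(\bar x)-F(a)\big)+\|\bar x-a\|\,\|p\|.$$

Thus $\|\bar x-a\|-\int_0^t\|p\|$ is nonincreasing. As $p$ is integrable, $\|\bar x-a\|$ has a finite limit. Integrating the inequality now shows that $F(\bar x)-\min F$ is integrable. Hence some cluster point of $\bar x$ is a minimizer. Taking it as $a$ gives $\bar x\to a$.

*(c)* Let $\tau(t):=\frac12\int_t^\infty\|p\|^2<\infty$. By (8), $F(\bar x)+\tau$ is nonincreasing. So $\bar x$ is bounded, $F(\bar x)$ has a limit $F_\infty$, and

$$H:=F(\bar x)-F_\infty+\tau\ge0,\qquad \dot H\le-\tfrac12\|\partial F(\bar x)\|^2 .$$

Cover the limit set by finitely many KL neighborhoods of $F$ and add their functions $\varphi$. This gives one concave $\varphi$ and a time $T\ge1$ such that $\varphi'(F(\bar x)-F_\infty)\|\partial F(\bar x)\|\ge1$ whenever $t\ge T$ and $F(\bar x)>F_\infty$. Let

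$$S:=\{t\ge T:H(t)\le2\tau(t)\}.$$

For $t\ge T$ outside $S$, we have $F(\bar x)-F_\infty>H/2>0$. By concavity,

$$\|\partial F(\bar x)\|\le\varphi'(H/2)\|\partial F(\bar x)\|^2\le-4\frac d{dt}\varphi(H/2).$$

Since $\varphi(H/2)$ is nonincreasing and nonnegative, $\|\partial F(\bar x)\|$ is integrable outside $S$.

If $S_k:=S\cap[2^k,2^{k+1}]$ is nonempty, let $t_k$ be its first point. Then

$$\int_{S_k}\|\partial F(\bar x)\|^2\le2H(t_k)\le4\tau(2^k)\le C\sum_{j\ge k}2^j\psi(2^j)^2 .$$

The Cauchy–Schwarz inequality and the monotonicity of $\psi$ give

$$\int_S\|\partial F(\bar x)\|\le C\sum_{k\ge0}2^{k/2}\sum_{j\ge k}2^{j/2}\psi(2^j)\le C\sum_{j\ge0}2^j\psi(2^j)\le C\int_0^\infty\psi .$$

By (6), $\dot{\bar x}$ is integrable. So $\bar x$ has a limit, which is critical.

*(d) and the phase.* We use the backward Gronwall inequality: if $\|\dot d\|\le L\|d\|+h$, then

$$\|d(t)\|\le e^{L(T-t)}\|d(T)\|+\int_t^Te^{L(s-t)}h(s)\,ds,\qquad t\le T. \tag{9}$$

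Let $\xi_T$ solve (4) with $\xi_T(T)=\bar x(T)$. By (6) and (9), $\|\bar x-\xi_T\|\le\rho$ on $[0,T]$. Thus $\xi_T(0)$ converges along a sequence $T\to\infty$, and the solution $\xi$ starting at this limit satisfies (7).

Two distinct solutions of (4) stay at distance at least $ce^{-Lt}$, whereas $e^{\lambda t}\rho(t)\to0$ for all $\lambda$. So $\xi$ is unique. Also $\|\xi_T(0)-\xi(0)\|\le e^{LT}\rho(T)$, so $\Pi$ is a uniform limit of continuous maps. Finally, if $f\in\mathcal C_{\rm flow}$, then $\xi$ tends to an equilibrium of (4), and so does $\bar x$. ■

A *strict saddle* is a critical point at which $\partial^2f$ has a negative eigenvalue. It may be degenerate or nonisolated.

**Theorem 5:** Let Assumptions 1 and 2 hold, and let all $f_i$ be $C^2$.

(a) For every funnel, the initial states from which (2) converges to a strict saddle form a null set.

(b) Let $\psi$ be rapid and let all $\partial^2f_i$ be locally Lipschitz. For every null set $Z\subset\mathbb R^n$, the initial states with a bounded solution and $\Pi(x(0))\in Z$ form a null set. //

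*Proof:* The map $x(0)\mapsto x(T)$ is a homeomorphism onto an open set, with a locally Lipschitz inverse. Hence preimages of null sets under this map are null.

For two solutions $x,\tilde x$, put $\delta:=x-\tilde x$ and $w:=Q\delta$. Let $\lambda_2>0$ be the smallest nonzero Laplacian eigenvalue. Since $\mu'\ge1$,

$$\delta^\top B(u-\tilde u)=w^\top B(u-\tilde u)\ge\|B^\top w\|^2/\psi\ge\lambda_2\|w\|^2/\psi .$$

Therefore

$$\frac12\frac d{dt}\|\delta\|^2\le L\|\delta\|^2,\qquad \frac12\frac d{dt}\|w\|^2\le L\|w\|\|\delta\|-\frac{\lambda_2}{\psi}\|w\|^2. \tag{10}$$

*(a)* Let $a$ be a strict saddle, and let the negative eigenvalues of $\partial^2F(a)$ be at most $-\gamma<0$. Write $\bar\delta=\delta_-+\delta_+$ for the components in the negative and nonnegative spectral subspaces. Choose an open ball $U$ around $a$ on which $\|\partial^2f_i-\partial^2f_i(a)\|\le\gamma/8$ for all $i$.

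Suppose that all agents of both solutions stay in $U$ for $t\ge T$. Then

$$\big\|\dot{\bar\delta}+\partial^2F(a)\bar\delta\big\|\le\tfrac\gamma8\|\bar\delta\|+L\|w\|.$$

Let $q:=\|\delta_-\|^2-\|\delta_+\|^2-\|w\|^2$. Using (10), $\|\delta\|\le\sqrt N\|\bar\delta\|+\|w\|$, and Young's inequality, we get

$$\tfrac12\dot q\ge\gamma\|\delta_-\|^2-\tfrac\gamma4\|\bar\delta\|^2+\Big(\frac{\lambda_2}\psi-C\Big)\|w\|^2,$$

where $C$ depends only on $L,N,\gamma$. If $\Psi(T)\le\lambda_2/C$, this gives $\dot q\ge\gamma q/2$ on $[T,\infty)$. Since $q$ is bounded, $q(T)\le0$.

Thus the states at time $T$ of all such solutions lie in a Lipschitz graph over a proper subspace, which is null. Countably many balls $U$ cover all strict saddles. The union over these balls and over sufficiently large integers $T$ proves (a).

*(b)* We may assume that $Z$ is Borel. Fix $R$ and consider only solutions with $\sup_t\|x(t)\|\le R$. Let $M$ be a Lipschitz constant of all $\partial^2f_i$ on the ball of radius $3R+\sup\rho$. For $G=\partial f_i$ or $G=\partial F$, inserting $G(\tilde y+h)$ gives

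$$\|G(y+h)-G(y)-G(\tilde y+\tilde h)+G(\tilde y)\|\le L\|h-\tilde h\|+M\|h\|\|y-\tilde y\|, \tag{11}$$

provided the points involved lie in that ball.

Take two such solutions with $w(T)=0$, and put $d:=\xi-\bar x$ and $\tilde d:=\tilde\xi-\bar{\tilde x}$. By (5) and (11), $\|p-\tilde p\|\le L\|w\|+Mc_0\psi\|\delta\|$. Since $\dot d=-[\partial F(\bar x+d)-\partial F(\bar x)]-p$, a second use of (11) yields

$$\Big\|\frac d{dt}(d-\tilde d)\Big\|\le L\|d-\tilde d\|+M(\rho+c_0\psi)\|\delta\|+L\|w\|. \tag{12}$$

For $t\ge T$, (10) gives

$$\|\delta(t)\|\le e^{L(t-T)}\|\delta(T)\|,\qquad \|w(t)\|\le L\int_T^te^{-\lambda_2(t-s)/\Psi(s)}\|\delta(s)\|\,ds .$$

If $\lambda_2/\Psi(T)\ge2L$, exchanging the integrals shows that

$$\int_T^\infty e^{L(t-T)}\|w(t)\|\,dt\le\frac{2L}{\lambda_2}\|\delta(T)\|\int_T^\infty e^{2L(s-T)}\Psi(s)\,ds .$$

Apply (9) to (12) and let the terminal time tend to infinity. The terminal term vanishes by (7), so $\|d(T)-\tilde d(T)\|\le\theta(T)\|\delta(T)\|$, where

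$$\theta(T):=\int_T^\infty e^{2L(t-T)}\Big[M(\rho+c_0\psi)+\frac{2L^2}{\lambda_2}\Psi\Big]dt\to0\quad(T\to\infty).$$

Fix $T$ so large that also $\sqrt N\theta(T)\le1/2$. Since $\|\delta(T)\|=\sqrt N\|\bar\delta(T)\|$, we obtain

$$\|\bar\delta(T)\|\le2\|\xi(T)-\tilde\xi(T)\|\le2e^{LT}\|\xi(0)-\tilde\xi(0)\| .$$

So, for each fixed value of $Qx(T)$, the average $\bar x(T)$ is a Lipschitz function of $\xi(0)$. Its values for $\xi(0)\in Z$ form a null subset of $\mathbb R^n$. The set of all states $x(T)$ in question is Borel, hence null by Fubini's theorem. Pull it back to time zero and take the union over integers $R$. ■

**Remark 6:** Theorem 4(a) contains Proposition 2. Indeed, let $f$ be strictly convex with minimizer $a$, and let $m>0$ be the minimum of $f-f(a)$ on the unit sphere about $a$. Outside this sphere, $f(y)-f(a)\ge m\|y-a\|$ and $\|\partial f(y)\|\ge m$. So $f\in\mathcal C_{\rm fin}$.

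The class in Theorem 4(d) cannot be enlarged. With $f_i=f/N$ and equal initial states, (2) reproduces every solution of (4). The class contains, for instance, all coercive radial functions with Lipschitz gradient, whether or not they are convex or KL.

For a rapid funnel, (5) and (7) give $\|x_i-\xi\|\le c_0\psi+\rho$. Hence each agent inherits any polynomial or exponential convergence rate of its phase. For $\psi=\psi_0e^{-t^2}$ we have $\rho(t)\le Lc_0\psi(t)/(2t-L)$ when $2t>L$, so $\|x_i-\xi\|=O(\psi)$. This order cannot be improved in general. If a solution converges to $a$ with all errors $o(\psi)$, then $u\to0$, which forces $\partial f_i(a)=0$ for every $i$. //

Assumption 2 cannot simply be dropped. Consider two agents with

$$f_{1,2}(y,z)=\tfrac12(y^2+z^2)\mp zy^3,$$

whose sum is strongly convex. Solutions of the form $x_{1,2}=(y,\pm z)$ obey

$$\dot y=-y+3zy^2,\qquad \dot z=-z+y^3-\mu(2z/\psi).$$

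For $z(0)=\psi(0)/4$ and large $y(0)$, the region $\{y\ge y(0),\,z\ge\psi/4\}$ is invariant for $t\le1$. There $\dot y\ge\frac12(\min_{[0,1]}\psi)\,y^2$, so the solution ceases to exist before $t=1$.

To prevent this, let agent $i$ choose a positive, nondecreasing $C^1$ function $R_i(t)\to\infty$ with

$$\sup\{\|\partial f_i(y)\|:\|y\|_\infty\le R_i(t)+2\}=O(1+t). \tag{13}$$

Any sufficiently slow growth will do, and the choice involves only $f_i$. If $\partial f_i$ grows polynomially, of any unknown degree, one can take $R_i(t)=R_i(0)+\log(1+t)$. With $D_R(s):=\mathrm{sign}(s)(|s|-R)_+$ acting componentwise, the safeguarded network is

$$\dot x_i=-\partial f_i(x_i)-\mu\big(D_{R_i(t)}(x_i)\big)+\sum_{j\in\mathcal N_i}\mu\Big(\frac{x_j-x_i}{\psi(t)}\Big). \tag{14}$$

Its domain, in which initial states are taken, is given by $\|\eta\|_\infty<1$ and $\|x_i\|_\infty<R_i(t)+1$.

**Theorem 7:** Let Assumption 1 and (13) hold. Let all $\partial f_i$ be locally Lipschitz, let $f$ be coercive, and let $\psi$ be a nonincreasing funnel with $\int_0^\infty\psi<\infty$. Then every solution of (14) is global and bounded, satisfies (3), and solves (2) from some finite time on. Furthermore:

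(a) Every solution converges if $f$ is convex, or if $f$ is KL, or if $\psi$ is rapid and $f\in\mathcal C_{\rm flow}$.

(b) If all $f_i$ are $C^2$, the initial states leading to a strict saddle form a null set.

(c) Let $\psi$ be rapid and let all $\partial^2f_i$ be locally Lipschitz. If (4) converges to a point of a set $\mathcal S$ from almost every initial value, then so does (14). //

*Proof:* See Appendix C. ■

## IV. Example: Distributed Principal Component Analysis

Let agent $i$ hold a symmetric matrix $M_i$, and suppose that $M:=\frac1N\sum_iM_i$ has largest eigenvalue $\sigma>0$. Take

$$f_i(y)=\tfrac14\|yy^\top-M_i\|_{\rm Frob}^2,\qquad \partial f_i(y)=(\|y\|^2I_n-M_i)y .$$

The sum is nonconvex and the gradients are not globally Lipschitz. The minimizers are nonisolated when $\sigma$ is a multiple eigenvalue. However, $f$ is a coercive polynomial. So Theorem 7 applies with $R_i(t)=R_i(0)+\log(1+t)$ and any nonincreasing funnel of finite area.

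A critical point satisfies $My=\|y\|^2y$, and

$$\partial^2F(y)=\|y\|^2I_n+2yy^\top-M .$$

If $\|y\|^2<\sigma$, then a unit eigenvector $v$ for $\sigma$ is orthogonal to $y$, and $v^\top\partial^2F(y)v=\|y\|^2-\sigma<0$. Thus every critical point is either a strict saddle or a leading eigenvector of norm $\sqrt\sigma$, and the latter are the global minimizers.

By Theorem 7(a) and (b), from almost every initial state all agents converge to one global minimizer, with bounded coupling terms. They need no eigenvalue gap, no bound on the data, and no knowledge of the network size.

## V. Conclusion

Under Assumptions 1 and 2, the decay of the funnel determines the class of costs on which edge-wise funnel coupling converges. Finite area is the exact condition for convex sums with a minimizer and, among nonincreasing funnels, for coercive KL sums. Super-exponential decay is the exact condition for convergence whenever the centralized flow converges.

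The counterexample for the last condition has Lipschitz gradients but is not $C^2$, and necessity is not claimed within smoother classes. As in [1], the factor $1/\psi$ is unbounded although the coupling terms are bounded. The results concern exact continuous-time dynamics and do not cover noise or sampling.

## Appendix A: Proof of Proposition 3

**Lemma 8:** Let $D$ be an oriented incidence matrix, $y$ a vector of node values, and $u$ a vector of edge values. If $u_e(D^\top y)_e>0$ whenever $u_e\ne0$, then $\|u\|_\infty\le\|Du\|_1$. //

*Proof:* Let $u_e\ne0$, let $i$ be the endpoint of $e$ with the larger value, and put $S:=\{l:y_l\ge y_i\}$. In $\sum_{l\in S}(Du)_l$, edges inside $S$ cancel. Each edge $e'$ between $S$ and its complement contributes $|u_{e'}|$, and $e$ is one of these edges. ■

By (5) and (6), a solution of (2) is bounded on each bounded part of its interval of existence. Define

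$$\Phi(s):=\int_0^s\mu=-|s|-\log(1-|s|),\qquad P:=\sum_e\Phi(\eta_e),$$

where $e$ runs over all entries of $\eta$. We have $0\le\Phi(s)\le s\mu(s)\le|\mu(s)|$. Applying Lemma 8 to each coordinate gives a constant $c_1$ with

$$0\le P\le u^\top\eta\le\|u\|_1\le c_1\|Bu\| .$$

Consider an interval $[0,\omega)$ on which $x$ is bounded, and put $c_2:=\sup\|g(x)\|+c_1\sup|\dot\psi|$. Then

$$\psi\dot P=-\|Bu\|^2-g(x)^\top Bu-\dot\psi\,u^\top\eta\le\|Bu\|\,(c_2-\|Bu\|).$$

So $\dot P<0$ whenever $P>c_1c_2$, and $P\le\max\{P(0),c_1c_2\}$. Hence $\|\eta\|_\infty$ is bounded away from $1$ on $[0,\omega)$. For finite $\omega$, the solution can therefore be continued. For $\omega=\infty$, this is (3). ■

## Appendix B: Necessity in Theorem 4

We use two agents in $\mathbb R^3$, with coordinates $(y,z)$ and $y=(v,r)$. Their disagreement in $z$ will push them along a bounded curve of infinite length.

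*Step 1: A function whose gradient is tangent to an oscillating curve.* Let $r_k:=2^{-k}$. For $k\ge0$, let $J_k:=[7r_k/8,\,9r_k/8]$; these intervals are disjoint. Choose a smooth $X:(0,\infty)\to[-1,1]$ with $X=(-1)^k$ on $J_k$ and $X=1$ on $[1,\infty)$. Put

$$\Gamma:=\{(X(r),r):0<r\le1\},\qquad m:=\frac{X'}{1+X'^2}.$$

Define $h(v,r):=r$ for $r\notin(0,1)$, and

$$h(v,r):=r+\varepsilon_km(r)\sin\frac{v-X(r)}{\varepsilon_k},\qquad r_{k+1}\le r\le r_k,\quad k\ge0 .$$

Choose $\varepsilon_k>0$ so small that, on this strip,

$$\partial_rh\ge\frac1{1+X'^2}-\varepsilon_k|m'|>0 .$$

We have $h=r$ for $r\in J_k$. So $h$ is smooth on $\{r>0\}$ and maps the $k$-th strip onto $[r_{k+1},r_k]$. On $\Gamma$,

$$h=r,\qquad \partial h=\frac{(X',1)}{1+X'^2}. \tag{15}$$

For $k\ge0$, take a smooth $\beta_k$ that is $0$ on $(-\infty,r_{k+1}]$, is $1$ on $[r_{k-1},\infty)$, and has positive derivative in between. Each $\beta_k\circ h$ is smooth on $\mathbb R^2$ with bounded derivatives.

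Let $\beta:=\sum_k\alpha_k\beta_k$ and $G:=\beta\circ h$. Choose $\alpha_k>0$ so small that $\sum_k\alpha_k\|\beta_k\circ h\|_{C^2}<\infty$ and $\beta'\le r_k/8$ on each $J_k$. The latter is possible because each $\beta_j'$ vanishes on $J_k$ for $|j-k|>1$. Then $G$ is $C^2$ and bounded, with bounded first and second derivatives. It vanishes for $r\le0$, and $\beta'>0$ on $(0,2)$.

*Step 2: The network.* Let $A:\mathbb R^2\to\mathbb R$ have a globally Lipschitz gradient. Let $\chi$ be smooth and compactly supported, with $\chi(z)=z$ for $|z|\le\sup\psi$. Choose

$$b>\sup G+1+\tfrac14\sup(\psi+|\dot\psi|),$$

and set

$$f_{1,2}(y,z):=A(y)+\tfrac12z^2\mp\chi(z)\big(b-G(y)\big).$$

Assumption 2 holds, and $F=A+z^2/2$. The subspace $x_{1,2}=(y,\pm z)$ is invariant, and on it (2) becomes

$$\dot y=-\partial A(y)-z\,\partial G(y),\qquad \dot z=-z+b-G(y)-\mu(2z/\psi). \tag{16}$$

Start at $y(0)=(1,1)\in\Gamma$ and $z(0)=\psi(0)/4$. The solution is global by Proposition 3. Whenever $z=\psi/4$, the choice of $b$ and $\mu(1/2)=1$ give $\dot z>\dot\psi/4$. Hence $\psi/4\le z<\psi/2$ for all $t$.

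Both choices of $A$ below satisfy $\partial A=a(r)\,\partial h$ on $\Gamma$, with $a\ge0$ locally Lipschitz on $(0,1]$. By (15) and uniqueness, as long as $r>0$,

$$y=(X(r),r),\qquad \dot r=-\frac{a(r)+z\beta'(r)}{1+X'(r)^2}<0. \tag{17}$$

The speed of $y$ is bounded and $\Gamma$ has infinite length, so $r(t)>0$ for all $t$. Let $r_\infty:=\lim r(t)$. If $r_\infty=0$, then $v=X(r)$ takes both values $\pm1$ at arbitrarily late times, and the solution does not converge. It remains to exclude $r_\infty>0$.

*Step 3: Funnels of infinite area.* Take

$$A=W:=(|v|-2)_+^2+(|r|-2)_+^2,$$

so that $a=0$. The sum $f$ is convex, coercive, and semialgebraic, and thus lies in $\mathcal C_{\rm cvx}\cap\mathcal C_{\rm KL}$. If $r_\infty>0$, then (17) gives $\dot r\le-c\psi$, which is impossible when $\int_0^\infty\psi=\infty$. This proves necessity in (b) and (c).

*Step 4: Funnels that are not rapid.* Choose $\Lambda\ge1$ with $\int_0^\infty e^{\Lambda t}\psi=\infty$. Define

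$$\kappa(r):=\big(\beta'(r)-\Lambda|r-r_k|\big)_+\quad\text{on }J_k,$$

and $\kappa:=0$ elsewhere. It vanishes at the endpoints of each $J_k$. On $J_k$ we have $\beta'=\partial_rG$, whose Lipschitz constant is bounded independently of $k$. So $\kappa$ is globally Lipschitz. Take

$$A(v,r):=W(v,r)+G(v,r)-\int_0^r\kappa .$$

This function is coercive and has a globally Lipschitz gradient. Since $h=r$ wherever $\kappa\ne0$, we have $a=\beta'-\kappa$. On $(0,1]$, $a$ vanishes only at the points $r_k$, and $a(r)=\Lambda|r-r_k|$ near $r_k$.

We first check that $f\in\mathcal C_{\rm flow}$. The $z$-component of (4) tends to zero, and the $y$-component is bounded by coercivity. For $0<r\le1$,

$$\partial_rA=\big(\beta'(h)-\kappa(r)\big)\,\partial_rh .$$

This is zero on the lines $r=r_k$ and positive between them. These lines are invariant, as is $r=0$. By boundedness, a trajectory starting with $r_{k+1}<r<r_k$ satisfies $r(t)\downarrow r_{k+1}$.

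So every trajectory eventually stays in $\{r\le0\}$, in $\{r\ge1\}$, or in some $\{r\in J_k\}$. In each of these regions, $A$ is a function of $v$ plus a function of $r$. Both coordinates then solve scalar autonomous equations, so they are monotone and bounded, and they converge. Thus $f\in\mathcal C_{\rm flow}$.

Now return to (17) and suppose that $r_\infty>0$. Then $a(r_\infty)=0$, so $r_\infty=r_k$ for some $k$. For large $t$, the positive function $s:=r-r_k$ satisfies

$$\dot s=-\Lambda s-z\beta'(r)\le-\Lambda s-c\psi .$$

It follows that $e^{\Lambda t}s(t)\to-\infty$, a contradiction. This proves necessity in (d). ■

## Appendix C: Proof of Theorem 7

With $\Phi$ and $P$ as in Appendix A, and $x_i^l$ the $l$-th coordinate of $x_i$, define

$$E(t,x):=\sum_if_i(x_i)+\psi P+\sum_{i,l}\Phi\big(D_{R_i(t)}(x_i^l)\big).$$

This function is $C^1$, and (14) is $\dot x=-\partial_xE$. The last sum is nonincreasing in $t$ for fixed $x$. Hence

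$$\dot E\le-\|\dot x\|^2+\dot\psi\,(P-u^\top\eta)\le-\|\dot x\|^2+|\dot\psi|\,\|u\|_1 .$$

For each coordinate, add to the graph a node of value $0$ joined to every agent, and assign the safeguard terms to the new edges. The sign condition of Lemma 8 holds. The net flows at the agents are the entries of $-\dot x-g(x)$, and the net flow at the new node is minus their sum. Together with (13), this gives

$$\|u\|_1\le C\|\dot x+g(x)\|\le C(\|\dot x\|+1+t).$$

By Young's inequality and the boundedness of $\dot\psi$, we get $\dot E\le C(1+t)|\dot\psi|$. Since $\psi$ is nonincreasing,

$$\int_0^\infty(1+t)|\dot\psi|\,dt\le\psi(0)+\int_0^\infty\psi<\infty .$$

So $E$ is bounded above on the whole interval of existence.

On a bounded time interval, $x$ is bounded and $\psi$ is bounded away from zero. The bound on $E$ then keeps the solution away from the boundary of its domain. Hence the solution is global.

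For large $t$, (5) shows that the segment from $x_i$ to $\bar x$ lies in $\{\|y\|_\infty\le R_i(t)+2\}$. By (13),

$$f(\bar x)\le\sum_if_i(x_i)+C(1+t)\psi(t)\le E+C(1+t)\psi(t).$$

The right side is bounded above because $t\psi(t)\le\int_0^\infty\psi$. Coercivity shows that $x$ is bounded. As $R_i\to\infty$, the safeguard vanishes after some integer time $T$.

Fix integers $T$ and $R$, and consider the solutions with $\sup_t\|x(t)\|\le R$ that solve (2) for $t\ge T$. Multiply each $f_i$ by a smooth compactly supported function equal to $1$ on the ball of radius $R+1$. The modified costs satisfy Assumption 2, and these solutions solve the modified network from time $T$ on. Proposition 3 gives (3).

*(a)* Equation (6) holds for $t\ge T$ with the original $F$ and a suitable $L$. So the arguments for Theorem 4(b) and (c) apply unchanged. If $\psi$ is rapid, the phase $\xi$ for the modified costs eventually stays in the open ball of radius $R+1$. From then on it solves the original equation (4), so it converges if $f\in\mathcal C_{\rm flow}$.

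*(b)* By Theorem 5(a) for the modified costs, the states $x(T)$ leading to a strict saddle form a null set. The time-$T$ map of (14) has a locally Lipschitz inverse, so the corresponding initial states also form a null set. Take the union over $T$ and $R$.

*(c)* Let $Z$ be the null set of initial values from which (4) fails to converge to a point of $\mathcal S$. If one of the solutions considered fails to do so, its modified phase satisfies $\xi(k)\in Z$ for all large integers $k$. The flow maps of the modified equation (4) are bi-Lipschitz, so $\xi(T)$ lies in a fixed null set. By Theorem 5(b), so does $x(T)$. Conclude as in (b). ■
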